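\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{Ex}[Tm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}{\noindent{\bf Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Near-critical sampling with exponential weights in reproducing kernel subspaces of $L^p_\nu(\R^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:} We consider the range of an idempotent integral operator whose kernel, not necessarily symmetric, satisfies the usual decay and continuity conditions for a submultiplicative weight $\omega$. If $\omega$ grows exponentially, Wiener's lemma fails, and a sampling set that is stable for one $\omega$-moderate weight can be unstable for another. We show that this failure is removed by changing a set of arbitrarily small density. We assume either that the linear minorants of $\log\omega$ form a polytope, as they do when $d=1$ or $\omega(x)=e^{b\|x\|_1}$, or that the kernel conditions hold with an extra factor growing faster than $\exp(C\log^2|x|)$ for every $C$. Then every relatively separated set that is stable for one moderate weight has an arbitrarily sparse enlargement with $\omega$-localized reconstruction functions. Such reconstruction formulas exist at densities arbitrarily close to the critical one. With high probability, a sufficiently large random sample contains a subset of near-critical size that is stable for signals concentrated on a large cube, simultaneously for all finite $p$ and all weights with a given moderateness constant.

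\medskip
\noindent{\bf MR(2000) Subject Classification:} 94A20, 46E30, 42C15.

\section{Introduction}

Random sampling of concentrated signals began with bandlimited functions \cite{BG1,BG2} and was later developed for reproducing kernel subspaces of $L^p$ \cite{LSX,PS}. Jiang, Zhang and Li \cite{JZL} allowed a nonsymmetric kernel and an arbitrary submultiplicative weight $\omega$. They start from the localized frames of Nashed and Sun \cite{NS}, which live on a lattice $\delta_0\Z^d$ whose mesh is made small in terms of a weighted norm of the kernel. So the faster the weight grows, the more points are used. We ask whether this is necessary: \emph{does a reconstruction formula that is valid for all $\omega$-moderate weights need a higher sampling density than an unweighted one?}

Two lines of earlier work bear on this question. For arbitrary weights, localized reconstruction functions are known for sets that are sufficiently dense, depending on the kernel and the weight; see Romero, van Velthoven and Voigtlaender \cite{RVV}. In the Hilbert space setting, the critical density of \cite{La,FGHKR} is approached by the frames of Balan, Casazza and Landau \cite{BCL}, and in great generality by the frames and Riesz sequences of Bownik and van Velthoven \cite{BV1,BV2}; see also \cite{GHOR} for Fock spaces. Wiener's lemma \cite{Ba} joins the two lines when $\omega$ satisfies the Gelfand--Raikov--Shilov (GRS) condition $\omega(nx)^{1/n}\to1$. Without that condition the lemma is false \cite{Gr}. The inverse of an exponentially decaying matrix still decays exponentially \cite{Ja}, but at a smaller rate that depends on its condition number. We show that the full rate is recovered after an arbitrarily sparse set of columns is discarded.

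Functions and matrices are real unless stated otherwise. A \emph{weight} $\omega$ is continuous, positive, symmetric and submultiplicative, so that $\omega\ge1$. A continuous function $\nu>0$ is \emph{$\omega$-moderate with constant $C_0\geq 1$} if $\nu(x+y)\le C_0\omega(x)\nu(y)$. We write $\|f\|_{L^p_\nu}=\|f\nu\|_{L^p}$, and similarly for sequences. The set
\begin{equation}
B_\omega=\{a\in\R^d:\ e^{a\cdot x}\le\omega(x)\ \text{for all }x\}
\end{equation}
is compact, convex and symmetric. It equals $\{0\}$ exactly when $\omega$ satisfies the GRS condition.

Let $K$ be a continuous kernel, and put
\[
h(u)=\sup_z|K(z+u,z)|,\qquad
h_\eta(u)=\sup_z\sup_{|x|,|y|\le\eta}|K(z+u+x,z+y)-K(z+u,z)|.
\]
We impose the conditions of the frame lemma in \cite{JZL,NS} for a weight $\omega_1\ge\omega$:
\begin{equation}\label{kernel}
h\in L^1_{\omega_1},\qquad \lim_{\eta\to0}\|h_\eta\|_{L^1_{\omega_1}}=0.
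\end{equation}
\emph{Throughout the paper, one of the following two conditions is assumed.}
\begin{itemize}
\item[(P)] $\omega_1=\omega$ and $B_\omega$ is a polytope.
\item[(M)] $\log\big(\omega_1(x)/\omega(x)\big)/\log^2|x|\to\infty$ as $|x|\to\infty$.
\end{itemize}
Condition (P) covers every weight when $d=1$. In any dimension it covers $e^{b\|x\|_1}$ times a GRS weight. Condition (M) covers every $\omega$, for instance with $\omega_1(x)=\omega(x)e^{|x|^\beta}$ and any $0<\beta\le1$. In neither case is any of the exponential rate lost. We do not know whether one can take $\omega_1=\omega$ when $B_\omega$ is not a polytope.

Suppose that $Tf(x)=\int K(x,y)f(y)\,dy$ satisfies $T^2=T$. For $1\le p\le\infty$ and $\omega$-moderate $\nu$, set
\[
V^\nu_{K,p}=\{f\in L^p_\nu(\R^d):Tf=f\}.
\]
For $p<\infty$, $0<\delta<1$ and $C_R=[-R,R]^d$, let $V^\nu_{K,p}(R,\delta)$ consist of the $f\in V^\nu_{K,p}$ with $\int_{C_R}|f\nu|^p\ge(1-\delta)\|f\|^p_{L^p_\nu}$. The sampling theorem of \cite{JZL} also requires $|K(x,y)|\omega(x-y)\le C(1+\|x\|_1+\|y\|_1)^{-\alpha}$ with $\alpha>d$. That makes $T$ a Hilbert--Schmidt idempotent, hence of finite rank, and we do not assume it.

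Let $W_\omega$ be the class of measurable $g\ge0$ with
\[
\|g\|_{W_\omega}=\sum_{k\in\Z^d}\omega(k)\sup_{k+[0,1]^d}g<\infty .
\]
A family $\{\psi_x\}_{x\in X}$ is \emph{$\omega$-localized} if $|\psi_x|\le g(\cdot-x)$ for one $g\in W_\omega$. A set $X$ is \emph{relatively separated} if it has boundedly many points in each unit cube. Such a set is \emph{stable} for $V^\nu_{K,p}$ if $\|f|_X\|_{\ell^p_\nu}\asymp\|f\|_{L^p_\nu}$ on this space. We call it an \emph{$\omega$-reconstruction set} if there is an $\omega$-localized family with $T\psi_x=\psi_x$ and
\begin{equation}\label{recon}
f=\sum_{x\in X}f(x)\psi_x\qquad\text{for all }f\in V^\nu_{K,p},\text{ all }p\text{ and all $\omega$-moderate }\nu.
\end{equation}
It is then stable for all these spaces, with bounds that depend on $(p,\nu)$ only through $C_0$. Below, $Q$ denotes an axis-parallel cube, $o(|Q|)$ is uniform in the position of $Q$, and $D^+(Z)=\limsup_{|Q|\to\infty}\#(Z\cap Q)/|Q|$.

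Under \eqref{kernel} and (P) or (M), the answer to our question is no. There are $\omega$-reconstruction sets with at most $\int_QK(x,x)\,dx+\varepsilon|Q|$ points in every large cube $Q$, and this is optimal even for a single weight. The new case is $B_\omega\ne\{0\}$. One weight can be absorbed into the kernel, so the difficulty is to serve a continuum of exponential weights with one set.

Section 2 turns the sampling problem into one about the columns of a matrix. Section 3 gives two ways of selecting columns of a finite matrix, the second by random deletion. Section 4 proves Wiener's lemma outside a sparse set. Section 5 contains the sampling theorems, ending with the one for random samples.

\section{Discretization of $V^\nu_{K,p}$}

The aim of this section is to encode the space by an idempotent matrix. For a relatively separated set $\Gamma$, let $\mathcal A_\omega(\Gamma)$ consist of the matrices with $|A(\gamma,\gamma')|\le g(\gamma-\gamma')$ for some $g\in W_\omega$. We write $1_S$ for multiplication by the indicator of $S$. A matrix $M$ is \emph{bounded below by $b$ on $S$} if $\|Mc\|_2\ge b\|c\|_2$ for all $c$ supported in $S$, and \emph{bounded below on $S$} if this holds for some $b>0$.

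We use the following standard facts about $g,g'\in W_\omega$.
\begin{itemize}
\item $\|g_1*g\|_{W_\omega}\le C\|g_1\|_{L^1_\omega}\|g\|_{W_\omega}$, and $\sum_{\gamma\in\Gamma}g(x-\gamma)g'(\gamma-y)\le g''(x-y)$ for some $g''\in W_\omega$.
\item By Schur's test, a kernel dominated by $g(x-y)$ acts between any two of the spaces $L^p_\nu$ and $\ell^p_\nu(\Gamma)$ with norm at most $C_\Gamma C_0\|g\|_{W_\omega}$.
\item If each of $x,y$ ranges over $\Gamma$ or over $\R^d$, the sum or integral of $g(x-y)$ over the pairs with exactly one member in $Q$ is $o(|Q|)$. We call this the \emph{boundary estimate}.
\end{itemize}
Since $h(u+v)\le h(u)+h_\eta(u)$ for $|v|\le\eta$, we have $h\in W_{\omega_1}$. Hence $K$ is bounded, $TK(\cdot,y)=K(\cdot,y)$, and every $f\in V^\nu_{K,p}$ satisfies $|f|\le C_f\,\omega$. This justifies the rearrangements of series below. The first lemma is the argument of \cite{NS}.

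\begin{Lm}\label{dense}
For small $\eta$, the lattice $\Gamma_0=\eta\Z^d$ satisfies \eqref{recon} with an $\omega_1$-localized family $\{\phi_\gamma\}$ such that $T\phi_\gamma=\phi_\gamma$.
\end{Lm}
\pf Let $\chi_\gamma$ be the indicator of $\gamma+[0,\eta)^d$, let $\Pi f=\sum_\gamma f(\gamma)\chi_\gamma$, and put $\Delta=T(T-\Pi T)$. Then $|\Delta f|\le h*h_{\sqrt d\eta}*|f|$, and the $L^1_{\omega_1}$-norm of $h*h_{\sqrt d\eta}$ is less than $1$ for small $\eta$. If $Tf=f$, then $(I-\Delta)f=T\Pi f$. Hence $f=\sum_\gamma f(\gamma)\phi_\gamma$ with $\phi_\gamma=\sum_{n\ge0}\Delta^nT\chi_\gamma$. Finally, $|\phi_\gamma|\le\tilde h*\chi_\gamma$ for some $\tilde h\in L^1_{\omega_1}$. \eop

Let $\Gamma\supset\Gamma_0$ be relatively separated, and put $\phi_\gamma=0$ for $\gamma\notin\Gamma_0$. Define
\begin{equation}
E(\gamma,\gamma')=\phi_{\gamma'}(\gamma),\qquad \gamma,\gamma'\in\Gamma.
\end{equation}
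Then $E\in\mathcal A_{\omega_1}(\Gamma)$. Lemma \ref{dense} gives $E(f|_\Gamma)=f|_\Gamma$ for $f\in V^\nu_{K,p}$, and in particular $E^2=E$.

\begin{Lm}\label{reduce}
Let $A=I-E$, $X\subset\Gamma$ and $Y=\Gamma\setminus X$.
\begin{enumerate}
\item[(i)] If $X$ is stable for $V^\nu_{K,p}$, then $\nu A\nu^{-1}$ is bounded below on $Y$.
\item[(ii)] If $A^\sharp A1_Y=1_Y$ for some $A^\sharp\in\mathcal A_\omega(\Gamma)$, then $X$ is an $\omega$-reconstruction set.
\item[(iii)] $\tr(1_QE1_Q)=\int_QK(x,x)\,dx+o(|Q|)$.
\end{enumerate}
\end{Lm}
\pf (i) Let $c\in\ell^p_\nu$ be supported in $Y$, and put $f=\sum c_\gamma\phi_\gamma$. Then $f|_\Gamma=Ec=c-Ac$, so $f=-Ac$ on $X$. Stability gives $\|Ec\|_{\ell^p_\nu}\le C\|f\|_{L^p_\nu}\le C'\|Ac\|_{\ell^p_\nu}$, whence $\|c\|_{\ell^p_\nu}\le(C'+1)\|Ac\|_{\ell^p_\nu}$. The matrix $\nu A\nu^{-1}$ has an envelope in $W_1$. If a matrix with such an envelope, indexed by two relatively separated sets, has a lower bound in one $\ell^p$, then it has one in every $\ell^p$ \cite{ShS}. So we may pass to $p=2$.

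(ii) For $c=f|_\Gamma$ we have $0=A^\sharp Ac=1_Yc+A^\sharp A1_Xc$. Thus $c=(I-A^\sharp A)1_Xc$, and \eqref{recon} holds with $\psi_x=\sum_\gamma(I-A^\sharp A)(\gamma,x)\phi_\gamma$.

(iii) The function $K(\gamma,x)\phi_\gamma(x)$ has integral $\phi_\gamma(\gamma)$ in $x$. Its sum over $\gamma$ is $K(x,x)$, by Lemma \ref{dense} applied to $K(\cdot,x)$. Now use the boundary estimate. \eop

\section{Column selection for finite matrices}

In this section $M$ is a linear map from $\R^n$ to a Hilbert space, and $M|_S$ is its restriction to the coordinates in $S$. The first lemma has bounds that do not depend on $n$.

\begin{Lm}\label{select}
Let $0<\sigma<1$. If $M$ has at least $r$ singular values $\ge t>0$, then $M$ is bounded below by $t\sigma^{3/2}$ on a set of at least $r-2\sigma n-1$ columns.
\end{Lm}
\pf If $r<\sigma n$, take the empty set. Otherwise let $\Pi$ be the orthogonal projection onto the right singular vectors with singular value at least $t$. We may take $r$ to be its rank. Spielman and Srivastava \cite[Theorem 2]{SS} proved that any $n\times n$ matrix $L\neq0$ is bounded below by $\sigma\|L\|_F/\sqrt n$ on a set of at least $\lfloor(1-\sigma)^2\|L\|_F^2/\|L\|^2\rfloor$ columns. Apply this to $L=\Pi$ and use $\|Mc\|\ge t\|\Pi c\|$. \eop

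The second lemma says that random deletion works when no set of columns has many tiny singular values. Rescaling to equalize leverage scores is an idea from \cite{CLM}, and the matrix Chernoff inequality was used for relevant sampling in \cite{BG2}.

\begin{Lm}\label{random}
Let $\|M\|\le\Lambda$ with $\Lambda\ge1$. Suppose that for all $S$ and all $H>0$,
\begin{equation}\label{few}
M|_S\ \text{ has at most }\ C_1\#S/H\ \text{ singular values below }e^{-H}.
\end{equation}
Let $0<\alpha,\sigma<1$, and let $Z$ contain each column independently with probability $\sigma$. With probability at least $1-ne^{-\sigma/(8\alpha)}$, the matrix $M$ is bounded below by $(2n)^{-C_2/\alpha}$ on the complement of $Z$. Here $C_2$ depends only on $C_1$ and $\Lambda$.
\end{Lm}
\pf By \eqref{few}, $G=M^*M$ is positive definite. Therefore
\[
\log\det(G+D)-\alpha\log\det D
\]
attains a minimum over the matrices $D=\operatorname{diag}(d_y)$ with $0<d_y\le1$. Differentiating in $\log d_y$ at the minimum gives
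\begin{equation}\label{lev}
d_y\,(G+D)^{-1}_{yy}\le\alpha,\qquad\text{with equality if }d_y<1.
\end{equation}

We first bound $D$ from below. Put
\[
H=4C_1/\alpha,\qquad\theta=\alpha e^{-2H}/(10\Lambda^2),\qquad S_j=\{y:d_y<\theta^j\}\quad(j\ge0).
\]
Fix $j$. Let $W$ be spanned by the right singular vectors of $M|_{S_j}$ with singular value below $e^{-H}$, so that $k=\dim W\le\alpha\#S_j/4$. For $c\perp W$ we have $\|1_{S_j}c\|\le e^H(\|Mc\|+\Lambda\|1_{S_j^c}c\|)$. Hence
\[
\|c\|^2\le5\Lambda^2e^{2H}\langle(G+1_{S_j^c})c,c\rangle\le5\Lambda^2e^{2H}\theta^{-j}\langle(G+D)c,c\rangle .
\]
So $(G+D)^{-1}$ has at most $k$ eigenvalues above $5\Lambda^2e^{2H}\theta^{-j}$.

Let $D'=D1_{S_{j+1}}$ and $\Xi=D'^{1/2}(G+D)^{-1}D'^{1/2}$. Then $0\le\Xi\le I$, and $\Xi$ has rank at most $\#S_{j+1}$. Since $\|D'\|\le\theta^{j+1}$, at most $k$ of its eigenvalues exceed $\alpha/2$. By \eqref{lev},
\[
\alpha\#S_{j+1}=\tr\Xi\le\tfrac\alpha4\#S_j+\tfrac\alpha2\#S_{j+1}.
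\]
Thus $\#S_{j+1}\le\#S_j/2$, and $S_j$ is empty for $j>\log_2n$. It follows that
\begin{equation}\label{Dlow}
D\ge\theta^{\log_2(2n)}I\ge(2n)^{-2C_2/\alpha}I .
\end{equation}

The matrix Chernoff inequality \cite{Tr} states the following. If independent positive semidefinite $n\times n$ matrices have norms at most $\alpha$, and their sum has expectation $\sigma I$, then the sum is at least $\frac\sigma2I$ with probability at least $1-ne^{-\sigma/(8\alpha)}$. We apply it to
\[
(G+D)^{-1/2}(\sigma G+D1_Z)(G+D)^{-1/2}.
\]
The term belonging to each column has norm at most $\alpha$ by \eqref{lev}. The deterministic term can be split into equal parts of norm at most $\alpha$. So $\sigma G+D1_Z\ge\frac\sigma2(G+D)$ with the stated probability. If $c$ vanishes on $Z$, this gives $\langle Gc,c\rangle\ge\langle Dc,c\rangle$, and \eqref{Dlow} completes the proof. \eop

\section{Wiener's lemma outside a sparse set}

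This section concerns matrices only. Fix a relatively separated set $\Gamma$, a matrix $A\in\mathcal A_{\omega_1}(\Gamma)$ with envelope $g$, and an $\omega$-moderate $\nu$ with constant $C_0$. For a real function $\varphi$ put
\[
A^\varphi(\gamma,\gamma')=e^{\varphi(\gamma)-\varphi(\gamma')}A(\gamma,\gamma').
\]
We identify $a\in\R^d$ with the function $x\mapsto a\cdot x$. Call $\varphi$ \emph{admissible} if $|\varphi(x)-\varphi(y)|\le\log(C_0\omega(x-y))$ for all $x,y$. The admissible functions form a convex symmetric set containing $\log\nu$ and $B_\omega$.

Let $\Lambda\ge1$ bound the row and column sums of the matrix $C_0(g\omega_1)(\gamma-\gamma')$. Let $\tau(r)$ be the supremum of these sums restricted to $|\gamma-\gamma'|\ge r$. Then $\tau(r)\to0$, and $\|A^\varphi\|\le\Lambda$ for admissible $\varphi$. By truncation, the maps $a\mapsto A^a$ on $B_\omega$ and $t\mapsto A^{t\log\nu}$ on $[0,1]$ are continuous in operator norm.

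\begin{Lm}\label{convex}
Suppose that $A^{\log\nu}$ is bounded below on $Y\subset\Gamma$. Then there is a constant $C_1$ such that \eqref{few} holds for $M=A^a$, for all $a\in B_\omega$ and all finite $S\subset Y$.
\end{Lm}
\pf By continuity there are $0<t<1$ and $b>0$ such that $A^{t\log\nu}$ is bounded below by $b$ on $Y$. Let $\Phi_S(\varphi)$ be the sum of the logarithms of the singular values of $A^\varphi|_S$. The Cauchy--Binet formula gives
\[
e^{2\Phi_S(\varphi)}=\sum_{S'\subset\Gamma,\ \#S'=\#S}(\det A_{S',S})^2\exp\Big(2\sum_{S'}\varphi-2\sum_S\varphi\Big).
\]
So $\Phi_S$ is convex, by H\"older's inequality. With $s=(1-t)/2$ we can write
\[
t\log\nu=sa+(1-s)\varphi_1,\qquad\varphi_1=\frac{t}{1-s}\log\nu+\frac{s}{1-s}(-a).
\]
The function $\varphi_1$ is admissible because $t+s=1-s$. Hence
\[
\#S\log b\le s\,\Phi_S(a)+(1-s)\#S\log\Lambda .
\]
If $A^a|_S$ has $k$ singular values below $e^{-H}$, then $\Phi_S(a)\le-kH+\#S\log\Lambda$. The two inequalities give the result. \eop

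Next we pass from finite blocks to the whole matrix. A block decomposition of this kind is used in \cite{BCL}. Choose $N$ such that $\#(\Gamma\cap P)\le N|P|$ for every rectangular box $P$, in any orientation, with all sides at least $1$. Let $0<\sigma<1/2$. In some orthonormal coordinates, tile $\R^d$ by translates $P$ of a box with sides $L_1,\dots,L_d\ge1/\sigma$. Let $P^\circ$ be the concentric box with sides $(1-2\sigma)L_i$. Then
\begin{equation}\label{corridor}
\#\big(\Gamma\cap(P\setminus P^\circ)\big)\le2dN\sigma|P|.
\end{equation}
The entries of the matrix
\[
A^a_{\rm far}=\sum_P1_{\R^d\setminus P}\,A^a\,1_{P^\circ}
\]
vanish unless $|(\gamma-\gamma')_i|\ge\sigma L_i$ for some $i$.

\begin{Lm}\label{glue}
Let $\mathcal E\subset B_\omega$, and suppose that $\|A^a_{\rm far}\|\le\vartheta$ for $a\in\mathcal E$. Let $a_1,\dots,a_J\in\mathcal E$ be such that each $a\in\mathcal E$ has an $a_j$ with $|(a-a_j)\cdot(x-y)|\le H$ whenever $x,y$ lie in one tile. Let $S_P\subset\Gamma\cap P^\circ$. If every $A^{a_j}$ is bounded below by $b$ on every $S_P$, then every $A^a$ with $a\in\mathcal E$ is bounded below by $e^{-H}(b-\vartheta)-\vartheta$ on $\bigcup_PS_P$.
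\end{Lm}
\pf The block $1_PA^{a_j}1_P$ is bounded below by $b-\vartheta$ on $S_P$. The block $1_PA^a1_P$ is its conjugate by the diagonal matrix $(e^{(a-a_j)\cdot\gamma})_{\gamma\in\Gamma\cap P}$, whose condition number is at most $e^H$. So this block is bounded below by $e^{-H}(b-\vartheta)$ on $S_P$. The tiles are disjoint, and on $\bigcup_P S_P$ the sum of the blocks differs from $A^a$ by $A^a_{\rm far}$. \eop

\begin{Lm}\label{repair}
Suppose that $A^{\log\nu}$ is bounded below on $Y$, and let $\varepsilon>0$. Then there is a set $Z\subset Y$ with $D^+(Z)\le\varepsilon$ such that $A^a$ is bounded below on $Y\setminus Z$ for every $a\in B_\omega$.
\end{Lm}
\pf In both cases we fix a small $\sigma$ and then take $L$ large. In a tile $P$ we work with the $n\le N|P|$ columns in $Y\cap P^\circ$. The points of $Y\cap(P\setminus P^\circ)$ are put into $Z$. A set with at most $\varepsilon|P|$ points in each tile has upper density at most $\varepsilon$.

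\emph{Case (M).} Use cubes of side $L$ and take $\mathcal E=B_\omega$. Choose a net of $J\le CL^d$ points with mesh $1/(\sqrt dL)$, so that $H=1$ in Lemma \ref{glue}. We may take
\[
\vartheta=\Lambda\sup_{|v|\ge\sigma L}\omega(v)/\omega_1(v).
\]
By (M), $\vartheta\exp(C\log^2L)\to0$ as $L\to\infty$, for every $C$.

In each tile apply Lemma \ref{random} to all the $A^{a_j}$, with the same random set and with $1/\alpha=8(2d+1)\sigma^{-1}\log L$. Its hypothesis holds by Lemma \ref{convex}. The total failure probability is at most $JnL^{-2d-1}$, which is less than $1/2$ for large $L$. By Markov's inequality, the random set has at most $2\sigma n$ elements with probability at least $1/2$. So we can delete at most $2\sigma n$ columns and leave all the $A^{a_j}$ bounded below by
\[
b=(2NL^d)^{-C_2/\alpha}\ge\exp(-C_\sigma\log^2L).
\]
For large $L$ we have $e^{-1}(b-\vartheta)>\vartheta$, so Lemma \ref{glue} gives a positive lower bound. By \eqref{corridor}, $D^+(Z)\le(2d+2)N\sigma$.

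\emph{Case (P).} Let $F$ be a face of $B_\omega$, possibly a vertex or $B_\omega$ itself. Let $U$ be the linear subspace parallel to $F$, and let $m=\dim U$. For $\kappa>0$ put
\[
\mathcal E=\{a\in F:\ a+u\in F\text{ for all }u\in U\text{ with }|u|\le\kappa\}.
\]
We first find a set $Z$ that works for $a\in\mathcal E$. Choose coordinates whose first $m$ axes span $U$. For $a\in\mathcal E$ and $i\le m$ we have $e^{a\cdot v+\kappa|v_i|}\le\omega(v)$. Take $L_i=L$ for $i\le m$ and $L_i=L'$ for $i>m$, where $L'\ge L$ is so large that $\tau(\sigma L')\le e^{-\kappa\sigma L}$. With $H=\kappa\sigma L/3$ we get
\[
\|A^a_{\rm far}\|\le\Lambda e^{-\kappa\sigma L}+\tau(\sigma L')\le\vartheta:=2\Lambda e^{-3H}.
\]
Choose a net $a_1,\dots,a_J$ in $\mathcal E$ with mesh $\kappa\sigma/(3\sqrt d)$. Since $a-a_j\in U$, it satisfies the hypothesis of Lemma \ref{glue}. Its size $J$ does not depend on $L$ or $L'$.

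For each tile and each $j$, apply Lemma \ref{convex} and then Lemma \ref{select} with $\sigma/J$ in place of $\sigma$. After deleting at most $C_1n/H+2\sigma n/J+1$ columns, $A^{a_j}$ is bounded below by $b=(\sigma/J)^{3/2}e^{-H}$. Make these deletions for all $j$. For large $L$, at most $(2d+3)N\sigma|P|$ points of each tile are lost, including those in \eqref{corridor}. Moreover,
\[
e^{-H}(b-\vartheta)-\vartheta\ge(\sigma/J)^{3/2}e^{-2H}-4\Lambda e^{-3H}>0 .
\]
So Lemma \ref{glue} settles $\mathcal E$, with a set $Z$ of arbitrarily small upper density.

Every point of $B_\omega$ lies in the relative interior of a face. Hence countably many such sets $\mathcal E_1,\mathcal E_2,\dots$ cover $B_\omega$. Choose $Z_i$ for $\mathcal E_i$ with $D^+(Z_i)\le2^{-i}\varepsilon$. The set of $a\in B_\omega$ for which $A^a$ is bounded below on $Y\setminus Z_i$ is relatively open and contains $\mathcal E_i$. Finitely many of these open sets cover $B_\omega$. Let $Z$ be the union of the corresponding $Z_i$. \eop

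The next lemma produces a single left inverse. Its proof is the method of Bochner and Phillips \cite{BP}, applied to the side diagonals of a matrix as in \cite{Ba}.

\begin{Lm}\label{bochner}
If $A^a$ is bounded below on $Y$ for every $a\in B_\omega$, then $A^\sharp A1_Y=1_Y$ for some $A^\sharp\in\mathcal A_\omega(\Gamma)$.
\end{Lm}
\pf Let $\mathcal R$ be the algebra of bounded operators on complex $\ell^2(\Gamma)$. Let $\mathcal B=\ell^1_\omega(\Z^d;\mathcal R)$ with convolution, and identify $\mathcal R$ with the sequences supported at $0$. Let $u_k$ be the part of $A1_Y$ in which $\lfloor\gamma\rfloor-\lfloor\gamma'\rfloor=k$, integer parts being taken coordinatewise. Then $u=(u_k)\in\mathcal B$.

Suppose that $u$ and $1_{\Gamma\setminus Y}$ lie in a maximal left ideal $\mathcal J$. Then $\mathcal B/\mathcal J$ is an irreducible Banach module. By Schur's lemma, the central unit point masses at $k\in\Z^d$ act on it as scalars. These scalars have the form $e^{\zeta\cdot k}$ with $\zeta\in\mathbb C^d$, and $|e^{\zeta\cdot k}|\le\omega(k)$. Put $a=\operatorname{Re}\zeta$. Taking $k=\lfloor nx\rfloor$ gives $e^{na\cdot x}\le C\omega(x)^n$ for all $n\geq 1$, so $a\in B_\omega$.

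The operator $\hat u=\sum_ke^{\zeta\cdot k}u_k\in\mathcal R$ is congruent to $u$ modulo $\mathcal J$, so it belongs to $\mathcal J$. It is the conjugate of $A^a1_Y$ by the bounded invertible diagonal operator $(e^{\zeta\cdot\lfloor\gamma\rfloor-a\cdot\gamma})$. Hence $1_Y\in\mathcal R\hat u\subset\mathcal J$. This gives $I\in\mathcal J$, a contradiction.

Therefore $v*u+w\,1_{\Gamma\setminus Y}=I$ for some $v,w\in\mathcal B$. Multiplying on the right by $1_Y$ gives $v*u=1_Y$. Define
\[
A^\sharp(\gamma,\gamma')=\operatorname{Re}\,v_{\lfloor\gamma\rfloor-\lfloor\gamma'\rfloor}(\gamma,\gamma').
\]
Then $A^\sharp\in\mathcal A_\omega(\Gamma)$, because $\sum_k\omega(k)\|v_k\|<\infty$. Finally,
\[
(A^\sharp A1_Y)(\gamma,\gamma'')=\operatorname{Re}\,(v*u)_{\lfloor\gamma\rfloor-\lfloor\gamma''\rfloor}(\gamma,\gamma'')=1_Y(\gamma,\gamma'').
\]
\eop

Lemmas \ref{repair} and \ref{bochner} together prove the following theorem.

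\begin{Tm}\label{wiener}
Assume (P) or (M). Let $\Gamma\subset\R^d$ be relatively separated, $A\in\mathcal A_{\omega_1}(\Gamma)$ and $Y\subset\Gamma$. Suppose that $\nu A\nu^{-1}$ is bounded below on $Y$ for one $\omega$-moderate $\nu$. Then for every $\varepsilon>0$ there are $Z\subset Y$ and $A^\sharp\in\mathcal A_\omega(\Gamma)$ such that
\[
D^+(Z)\le\varepsilon,\qquad A^\sharp A1_{Y\setminus Z}=1_{Y\setminus Z}.
\]
\end{Tm}

\section{Sampling inequalities of $V^\nu_{K,p}$ and $V^\nu_{K,p}(R,\delta)$}

We now return to the kernel $K$. The first result repairs a given sampling set.

\begin{Tm}\label{augment}
Assume \eqref{kernel} and (P) or (M). Let $X$ be relatively separated and stable for $V^\nu_{K,p}$, for one $1\le p\le\infty$ and one $\omega$-moderate $\nu$. Then for every $\varepsilon>0$ there is a set $Z$ with $D^+(Z)\le\varepsilon$ such that $X\cup Z$ is an $\omega$-reconstruction set.
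\end{Tm}
\pf Take $\Gamma=\Gamma_0\cup X$. Apply Lemma \ref{reduce}(i), Theorem \ref{wiener} and Lemma \ref{reduce}(ii) in turn. \eop

One cannot require $D^+(Z)=0$, even for a smooth kernel supported near the diagonal.

\begin{Ex}\rm
Let $d=1$, $\omega(x)=e^{b|x|}$ with $b>0$, and $q=e^{-b}$. Take a smooth $\chi$ supported in $[0,\frac12]$, with $\|\chi\|_2=1$ and $\chi(\frac14)\ne0$. Put
\[
\phi=\chi+\chi(\cdot-\tfrac12)-q\chi(\cdot-\tfrac32),\qquad K(x,y)=\sum_{k\in\Z}\phi(x-k)\chi(y-k).
\]
This kernel is idempotent, and its range consists of the functions $f=\sum c_k\phi(\cdot-k)$. Since $f(k+\frac34)=\chi(\frac14)(c_k-qc_{k-1})$ and $q<1$, the set $X=\Z+\frac34$ is stable for $\nu=1$.

Now take $\nu(x)=e^{bx}$. Let $c_k=q^k$ for $m\le k<m+n$, and $c_k=0$ otherwise. Then $f$ is supported in $[m,m+n+1]$ and $\|f\|_{L^2_\nu}\asymp\sqrt n$, whereas $\|f|_X\|_{\ell^2_\nu}$ is bounded. So if $X\cup Z$ is an $\omega$-reconstruction set, then $Z$ has bounded gaps.
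\end{Ex}

To identify the critical density we need a version of Landau's eigenvalue count \cite{La} that does not use symmetry.

\begin{Lm}\label{count}
Let $A\in\mathcal A_1(\Gamma)$ be idempotent, and fix $0<b\le1/2$. Then $M=1_QA1_Q$ has $\tr M+o(|Q|)$ singular values $\ge b$.
\end{Lm}
\pf We have $M-M^2=1_QA1_{Q^c}\cdot1_{Q^c}A1_Q$. By the boundary estimate, the squared Frobenius norm of each factor is $o(|Q|)$. So the trace norm of $M-M^2$ is $o(|Q|)$.

Write $M=U\operatorname{diag}(s_i)V^T$ with $U,V$ orthogonal, and let $w_i=(V^TU)_{ii}$. Then $|w_i|\le1$ and $\tr M=\sum s_iw_i$. The diagonal entries of $U^T(M^2-M)V$ are $e_i=s_i(s_iw_i-1)$, so $\sum|e_i|=o(|Q|)$. If $s_i\ge1/2$, then $|s_iw_i-1|\le2|e_i|$. If $s_i<1/2$, then $|s_iw_i|\le s_i\le2|e_i|$. Hence $\#\{i:s_i\ge1/2\}=\tr M+o(|Q|)$ and $\sum_{s_i<1/2}s_i=o(|Q|)$. The second estimate bounds the number of $s_i$ in $[b,1/2)$. \eop

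\begin{Tm}\label{critical}
Assume \eqref{kernel} and (P) or (M), and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is an $\omega$-reconstruction set $X$ such that, for all large $Q$,
\[
\#(X\cap Q)\le\int_QK(x,x)\,dx+\varepsilon|Q|.
\]
\item[(ii)] There are a relatively separated set $Y$ and an $\omega$-localized family $\{\xi_y\}_{y\in Y}$, with $T\xi_y=\xi_y$ and $\xi_y(y')=\delta_{yy'}$ for $y,y'\in Y$, such that, for all large $Q$,
\[
\#(Y\cap Q)\ge\int_QK(x,x)\,dx-\varepsilon|Q|.
\]
\item[(iii)] If a relatively separated set $X$ is stable for one space $V^\nu_{K,p}$, then
\[
\#(X\cap Q)\ge\int_QK(x,x)\,dx-o(|Q|).
\]
\end{enumerate}
\end{Tm}
\pf Let $\Gamma=\Gamma_0$, and let $A\in\mathcal A_{\omega_1}(\Gamma)$ be any idempotent. Tile $\R^d$ by cubes $P$ of side $L$. By Lemmas \ref{count} and \ref{select} and by \eqref{corridor}, $A$ is bounded below by $\sigma^{3/2}/2$ on sets $S_P\subset\Gamma\cap P^\circ$ with
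\[
\#S_P\ge\tr(1_PA1_P)-(2d+2)N\sigma|P|-o(|P|).
\]
Fix a small $\sigma$ and take $L$ large. Lemma \ref{glue}, with $\mathcal E=\{0\}$, $H=0$ and $\vartheta=\tau(\sigma L)$, shows that $A$ is bounded below on $\bigcup_PS_P$. Apply Theorem \ref{wiener} with $\nu=1$. The tiles that meet the boundary of a large cube $Q$ contribute $o(|Q|)$. We therefore obtain $Y\subset\Gamma$ and $A^\sharp\in\mathcal A_\omega(\Gamma)$ with
\begin{equation}\label{idem}
A^\sharp A1_Y=1_Y,\qquad\#(Y\cap Q)\ge\tr(1_QA1_Q)-\tfrac\varepsilon2|Q|\quad\text{for all large }Q.
\end{equation}

For (i), use \eqref{idem} with $A=I-E$, put $X=\Gamma\setminus Y$, and apply Lemma \ref{reduce}(ii) and (iii).

For (ii), use \eqref{idem} with $A=E^T$, and put $\xi_y=\sum_\gamma A^\sharp(y,\gamma)\phi_\gamma$. Then $\xi_y(y')=(A^\sharp E^T)(y,y')=\delta_{yy'}$. The count again follows from Lemma \ref{reduce}(iii).

For (iii), take $\Gamma=\Gamma_0\cup X$, $Y=\Gamma\setminus X$ and $A=\nu(I-E)\nu^{-1}$. This is an idempotent in $\mathcal A_1(\Gamma)$ with the same diagonal as $I-E$. By Lemma \ref{reduce}(i) it is bounded below on $Y$ by some $0<b\le1$. By the boundary estimate, $1_{Q^c}A1_Q$ has only $o(|Q|)$ singular values above $b/2$. Weyl's inequality then shows that $1_QA1_Q$ has at least $\#(Y\cap Q)-o(|Q|)$ singular values $\ge b/2$. By Lemma \ref{count},
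\[
\#(Y\cap Q)\le\#(\Gamma\cap Q)-\tr(1_QE1_Q)+o(|Q|),
\]
and Lemma \ref{reduce}(iii) completes the proof. \eop

We end with the random setting of \cite{JZL}. For the uniform density, the number of points drawn below has the known order $R^d\log R$ \cite{BG2,LSX}. What is new is that only a near-critical number of them have to be evaluated, and that the same points serve all the weights.

\begin{Tm}\label{relevant}
Assume \eqref{kernel} and (P) or (M). Given $0<\delta<1$, $\varepsilon>0$ and $C_0\ge1$, there are constants $R_0,c,C>0$ with the following property. Let $R\ge R_0$, and let $x_1,\dots,x_n$ be independent points with a common density $\rho$ on $\R^d$ such that $\rho\ge c_\rho>0$ almost everywhere on $C_R$. With probability at least $1-CR^de^{-cnc_\rho}$, there is a set $\mathcal I\subset\{1,\dots,n\}$ with
\[
\#\mathcal I\le\int_{C_R}K(x,x)\,dx+\varepsilon|C_R|
\]
such that
\begin{equation}\label{final}
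c\|f\|_{L^p_\nu}\le\Big(\sum_{j\in\mathcal I}|f(x_j)\nu(x_j)|^p\Big)^{1/p}\le C\|f\|_{L^p_\nu}
\end{equation}
holds simultaneously for all $1\le p<\infty$, all $\omega$-moderate $\nu$ with constant $C_0$, and all $f\in V^\nu_{K,p}(R,\delta)$.
\end{Tm}
\pf Take $X$ from Theorem \ref{critical}(i) with $\varepsilon/2$, and let $g\in W_\omega$ dominate its reconstruction functions. The parameters $r\ge1$ and $0<\eta<1$ will be fixed below, independently of $R$. Split $C_R$ into congruent cubic cells of diameter between $\eta/2$ and $\eta$. By a union bound, every cell contains a sample with probability at least $1-CR^de^{-cnc_\rho}$, where $c$ and $C$ depend on $\eta$.

On this event, select one sample from each cell that meets $X$ or $C_R\setminus C_{R-r}$. Let $\mathcal I$ index the selected samples. Then $\#\mathcal I\le\#(X\cap C_R)+O_{r,\eta}(R^{d-1})$, which gives the required count for large $R$. Each unit cube contains $O_\eta(1)$ selected points and $|f|\le h*|f|$, so the upper bound in \eqref{final} follows.

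For the lower bound, let $\|f\|_{L^p_\nu}=1$ and denote the middle term of \eqref{final} by $s$. Below, $C'$ denotes constants independent of $r,\eta,R,p$ and $\nu$. Using $f=Tf$ twice gives
\[
\osc_\eta f(x):=\sup_{|u|\le\eta}|f(x+u)-f(x)|\le(h_\eta*h*|f|)(x).
\]
So the norms of $\osc_\eta f$ in $L^p_\nu$ and in $\ell^p_\nu(X)$ are at most $C'\|h_\eta\|_{L^1_\omega}$. Comparing each point with the selected sample in its cell, we get
\[
\|f|_{X\cap C_R}\|_{\ell^p_\nu}+\|f\|_{L^p_\nu(C_R\setminus C_{R-r})}\le C's+C'\|h_\eta\|_{L^1_\omega}.
\]
On $C_{R-r}$, split the series \eqref{recon} according to whether $x\in C_R$. This gives
\[
\|f\|_{L^p_\nu(C_{R-r})}\le C'\|f|_{X\cap C_R}\|_{\ell^p_\nu}+C'\|g1_{\{|\cdot|\ge r\}}\|_{W_\omega}.
\]
Since $f\in V^\nu_{K,p}(R,\delta)$,
\[
1-\delta\le(1-\delta)^{1/p}\le\|f\|_{L^p_\nu(C_R)}\le C's+C'\big(\|h_\eta\|_{L^1_\omega}+\|g1_{\{|\cdot|\ge r\}}\|_{W_\omega}\big).
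\]
Choose $\eta$ and $r$ so that the last term is at most $(1-\delta)/2$. Then $s\ge(1-\delta)/(2C')$. \eop

\end{document}
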